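# Proportional response dynamics in production economies with arbitrary lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proportional response dynamics in networks of households and constant-returns firms, where goods and payments take time to travel. Call a homogeneous production or utility function *elastic* if the logarithm of its unit cost is concave in the logarithms of the prices. Linear, Cobb-Douglas, and nested CES functions with elasticities at least one are elastic. Suppose that all functions are elastic, that an equilibrium exists, and that no production is sustainable without primary goods. We prove that the utilities converge to their equilibrium values for every network and all fixed lags, with either fixed budgets or Arrow-Debreu incomes. There is no step size to adapt to the lags. If the lags are slightly dispersed, and the economy is connected in the Arrow-Debreu case, then the allocation and the prices of traded goods converge too. We also bound the rate of convergence. Finally, elasticity is exactly the right condition: every smooth, strictly increasing concave technology that is not elastic can be combined with linear firms and suitable lags so that some orbit stays below the equilibrium utility forever.

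## 1. Introduction

Most convergence results for market dynamics concern a fixed stock of goods that changes hands instantly. In an actual economy, most goods are made from other goods, and nothing is instant. A firm pays its suppliers out of revenue from earlier sales, and it produces from inputs ordered under earlier conditions. A mistake by one firm changes what the others can produce later. We ask whether a simple local rule can bring such an economy to a general equilibrium while production and consumption go on.

Our starting point is Zhang's theorem [17] that the proportional response dynamics converges in Fisher markets with substitute CES utilities. That paper asks for similar dynamics in more general economies. The rule extends naturally to production. Each firm ships its current output to its customers in proportion to the payments that have just arrived. Each firm or household divides its current revenue among its suppliers in proportion to what their latest deliveries contributed to its output. Nobody optimizes, forecasts, or knows the lags.

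One might expect this rule to oscillate. Delayed feedback usually has to be weakened as the delay grows, as in congestion control [11], and other myopic rules for production networks are known to be unstable in broad parameter ranges [4, 9]. We show that proportional response needs no such adjustment. With elastic functions, the utilities converge from every positive initial condition. The network may have cycles, and every link may have its own shipping and payment lags. The total loss of welfare is bounded uniformly in the time horizon, and the bound involves the size of the network only through the value in transit and the initial condition.

We also determine how far this stability extends. From any regular technology that is not elastic, we build an acyclic economy, with all other agents linear, in which the dynamics has an inefficient periodic orbit. For CES technologies, the boundary is exactly the Cobb-Douglas case.

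The proof treats goods and money as two signals travelling in opposite directions. We measure each by its Kullback-Leibler divergence from the equilibrium. A market converts one kind of divergence into the other and preserves their sum. A lag stores divergence, and an elastic buyer can only dissipate it. These statements are local, so they can be added over any network.

*Related work.* Proportional response was analyzed by Wu and Zhang [16] and by Zhang [17], whose potential function we extend. The allocation rule is the trading post of Shapley and Shubik [15]. Mirror descent interpretations and further rates for Fisher markets appear in [3, 7]. Kolumbus, Levy and Nisan [12] let an adversary choose which linear buyers respond to the current prices.

Brânzei, Devanur and Rabani [5] treat linear exchange economies. They show that utilities and allocations converge, that prices may cycle, and that saving removes the cycles. Cheung, Cole and Tao [8] introduced the marginal-contribution form of the rule that we use. They prove convergence for gross substitutes utilities in Fisher markets and, with saving, in exchange markets. Our Lemma 1.1 is a counterpart of their Lemma 13. Their utilities need not be homogeneous, while ours need not be gross substitutes. None of these papers has production or link-dependent lags.

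With production, Brânzei, Mehta and Nisan [6] study growth under proportional response among linear producers without primary goods. A recent preprint [18] couples proportional response with a producer response map. Equilibria of nested CES production economies can be computed centrally [10], and gradient processes for planning production go back to Arrow and Hurwicz [2]. We know of no earlier proof that proportional response reaches a competitive equilibrium in general production networks.

The idea that signals travelling in opposite directions can make stability independent of delay comes from teleoperation [1]. Summing the function $z-1-\log z$ over a delay window is a known device in population dynamics [14].

## 2. Preliminaries

*Production economy.* An economy is a finite directed graph whose vertices are *primary goods*, *firms* and *households*. We write $\mathcal P$ for the primary goods and $\mathcal H$ for the households. One unit of each primary good is supplied at every step. Each firm makes one good, which we identify with the firm. Firms and households are *buyers*. Each link goes from a good to a buyer, and cycles and parallel links are allowed. We write $\mathrm{In}(a)$ for the links entering $a$ and $\mathrm{Out}(j)$ for those leaving $j$. If $e\in\mathrm{Out}(j)$, then $p_e$ denotes the price $p_j$.

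Each buyer $a$ has at least one incoming link and a function $F_a:\mathbb R_+^{\mathrm{In}(a)}\to\mathbb R_+$, which gives a firm's output or a household's utility. All functions are *regular*: they are continuous, concave, homogeneous of degree one, and differentiable with positive partial derivatives on the open orthant. For a regular $F$ and positive vectors $x,q$, put

$$g(x)=\nabla F(x),\qquad s_e(x)=\frac{x_eg_e(x)}{F(x)},\qquad c(q)=\min\{q\cdot z: F(z)\ge1\}.$$

By Euler's identity and concavity, the *shares* $s_e(x)$ sum to one and $c(g(x))=1$.

We consider two kinds of household income. In the *Fisher case*, household $i$ has a fixed budget $r_i>0$. In the *Arrow-Debreu case*, it owns a fraction $\theta_{ij}$ of each primary good $j$ and has income $r_i=\sum_j\theta_{ij}p_j$. Here $\sum_i\theta_{ij}=1$, and every household owns something.

*Market equilibrium.* Given flows $x^*\ge0$ on the links, let $y^*_j=1$ for $j\in\mathcal P$ and $y^*_a=F_a(x^*)$ for each buyer. These flows and prices $p^*>0$ form an *equilibrium* if

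1. $\sum_{e\in\mathrm{Out}(j)}x^*_e=y_j^*$ for every good $j$;
2. $p_k^*\le c_k(p^*)$ and $\sum_{e\in\mathrm{In}(k)}p_e^*x_e^*=p_k^*y_k^*$ for every firm $k$;
3. each household's bundle maximizes its utility subject to its income.

For a household, set $p_i^*=c_i(p^*)$. Write $b_e^*=p_e^*x_e^*$ for each link and $r_v^*=p_v^*y_v^*$ for each vertex. Then $r_i^*$ is the income of household $i$.

We make three standing assumptions.

- **(A1)** Every good has a directed path to a household.
- **(A2)** If $x\ge0$ uses no primary good and $\sum_{e\in\mathrm{Out}(k)}x_e\le F_k(x)$ for all firms $k$, then $x=0$.
- **(A3)** An equilibrium exists.

An Arrow-Debreu economy is *connected* if, for some equilibrium, all households lie in one component of the undirected graph formed by the links with $x_e^*>0$ and the pairs with $\theta_{ij}>0$. This holds, for example, if all households own part of a common good.

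*Elastic functions.* We call $F$ *elastic* if $\gamma(z)=\log c(e^{z_1},\dots,e^{z_n})$ is concave. All logarithms are natural.

For the CES function $(\sum_e(w_ex_e)^\rho)^{1/\rho}$ with $0<\rho<1$, the function $\gamma$ is a negative multiple of a log-sum-exp, so it is concave. Linear functions ($\rho=1$) are elastic, and so are the Cobb-Douglas functions ($\rho=0$) used in the network model of [13]. With $\rho<0$ and at least two inputs, a CES function is not elastic.

Nesting on disjoint sets of links preserves elasticity, since it composes concave nondecreasing functions $\gamma$. A regular gross substitutes function with twice differentiable cost is elastic, since the Hessian of $\gamma$ has nonnegative off-diagonal entries and zero row sums. The elastic function $x_1+\sqrt{x_2x_3}$ shows that the class goes beyond gross substitutes.

**Lemma 1.** *Let $F$ be regular.*

1. *Suppose that $F$ is elastic and $q\cdot x^*=c(q)F(x^*)>0$, where $q>0$ and $x^*\ge0$. Put $s_e^*=q_ex_e^*/(q\cdot x^*)$. Then for every $x>0$,*
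$$\sum_es_e^*\log\frac{c(q)g_e(x)}{q_e}\ge0.$$
2. *If $F$ is not elastic, there are $x,x'>0$ with $\sum_es_e(x)\log\big(g_e(x')/g_e(x)\big)<0$.*

*Proof.* 1. We have $\gamma(z)\le\log\big(\sum_ex^*_e\exp(z_e)/F(x^*)\big)$, with equality at $z=\log q$. The right side has gradient $s^*$ at that point. Since $\gamma$ is concave, $s^*$ is a supergradient of $\gamma$ there. Apply the supergradient inequality at $z=\log g(x)$, where $\gamma=0$.

2. Suppose that no such pair exists. We claim that $c(q)\ge1$ if and only if

$$\sum_es_e(x)\log\big(q_e/g_e(x)\big)\ge0\quad\text{for all }x>0.\tag{1}$$

If (1) holds, Jensen's inequality gives $q\cdot x/F(x)=\sum_es_e(x)q_e/g_e(x)\ge1$, so $c(q)\ge1$. Conversely, let $c(q)\ge1$ and $\delta>0$. The function $F(z)-q\cdot z+\delta\sum_e(\log z_e-z_e)$ attains its maximum at some $x'>0$, and there $g_e(x')\le q_e+\delta$. Applying the supposition to $x,x'$ and letting $\delta\to0$ gives (1).

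Thus $\{z:\gamma(z)\ge0\}$ is an intersection of half-spaces. Since $\gamma(z+u\mathbf 1)=\gamma(z)+u$, it follows that $\gamma$ is concave. $\square$

*Proportional response dynamics.* Let $x_e(t)$ be the quantity shipped on link $e$ at step $t$, and $b_e(t)$ the bid sent in the opposite direction. Each link has fixed probability distributions $\alpha_e,\beta_e$ on $\{1,\dots,L\}$. They give the fractions of a shipment and of a payment that arrive after each lag. The arrivals at step $t$ are

$$\hat x_e(t)=\sum_\tau\alpha_e(\tau)x_e(t-\tau),\qquad \hat b_e(t)=\sum_\tau\beta_e(\tau)b_e(t-\tau).$$

Time needed for production is counted in the shipping lag. The lags are *pure* if each distribution is a point mass. They are *dispersed* if each distribution gives positive weight, however small, to two consecutive values.

At step $t$, buyer $a$ obtains $y_a=F_a(\hat x)$, and $y_j=1$ for $j\in\mathcal P$. The revenue of good $j$ is $r_j=\sum_{e\in\mathrm{Out}(j)}\hat b_e$. The income $r_i$ of a household is its budget, or $\sum_j\theta_{ij}r_j$ in the Arrow-Debreu case. Set $p_v=r_v/y_v$ for every vertex. On a link $e$ from $j$ to $a$, the dynamics is

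$$x_e(t)=y_j\frac{\hat b_e}{r_j}=\frac{\hat b_e}{p_j},\qquad b_e(t)=r_as_e=p_ag_e\hat x_e,\tag{2}$$

where $s_e,g_e$ are those of $F_a$ at $\hat x(t)$. The initial values, for $-L\le t<0$, are arbitrary positive numbers.

In a Fisher market with CES utilities, no firms, and all lags equal to one, the even steps and the odd steps each follow the dynamics of [17].

*Main results.* The first result is global convergence.

**Theorem 2.** *Assume (A1)–(A3), and let all functions be elastic. The following hold for all lags and all positive initial values.*

1. *Every household's utility converges to its equilibrium value. In the Fisher case, so does the price of every primary good.*
2. *Suppose that the lags are dispersed and, in the Arrow-Debreu case, that the economy is connected. Then $x(t)$ converges to the flows of an equilibrium. The price of every good with positive supply in that equilibrium converges to its price in that equilibrium.*

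Part 2 needs some condition on the lags. Otherwise the even and odd steps can sit at two different equilibria of a linear Fisher market.

To state the rates, fix an equilibrium and normalize $\sum_{i\in\mathcal H}r_i^*=1$. Let $d_e,d'_e$ be the means of $\alpha_e,\beta_e$. Then $\Lambda=\sum_e(d_e+d_e')b_e^*$ is the value of the goods and money in transit at equilibrium. Let $V_0$ be the corresponding value at time $0$, with goods valued at $p^*$. Choose $R\ge1$ so that each initial shipment and bid is at least $1/R$ times its equilibrium value. Put

$$\Phi_0=V_0+\Lambda\log R,\qquad \varphi(z)=z-1-\log z.$$

**Theorem 3.** *Assume (A1)–(A3), and let the lags be arbitrary.*

1. *If all functions are elastic, then for every horizon $T$,*
$$\sum_{t=0}^{T-1}\sum_{i\in\mathcal H}r_i^*\,\varphi\Big(\frac{y_i(t)}{y_i^*}\Big)\le\Phi_0,\qquad \sum_{t=0}^{T-1}\sum_{i\in\mathcal H}r_i^*\log\frac{y_i^*}{y_i(t)}\le2\Phi_0+2\Lambda.$$
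*In the Fisher case, also $\sum_{t\ge0}\sum_{j\in\mathcal P}p_j^*\varphi(p_j(t)/p_j^*)\le\Phi_0$.*
2. *In the Fisher case, let all functions be CES with exponents in $[0,\rho_M]$, where $\rho_M<1$. Then all shipments and bids converge geometrically. If the network is acyclic and its longest path has $h$ links, then for $0<\varepsilon\le1$ they all stay within a factor $1\pm\varepsilon$ of equilibrium after*
$$O\Big(\frac{Lh}{1-\rho_M}\log\Big(2+\frac{\Phi_0}{\varepsilon^2\min_eb_e^*}\Big)\Big)$$
*steps.*

For $\varepsilon\le 1$, we have $\varphi(z)\ge\varepsilon^2/4$ whenever $|z-1|\ge\varepsilon$. So by part 1, at all but $4\Phi_0/(\delta\varepsilon^2)$ steps, households holding a $1-\delta$ fraction of equilibrium income have utility within a factor $1\pm\varepsilon$ of equilibrium.

The last result shows that no regular function can be added to the class in Theorem 2.1.

**Theorem 4.** *Let $F$ be regular and not elastic. There is an acyclic Fisher economy satisfying (A1)–(A3), with pure lags, one primary good, one linear household, and firms that are linear or use $F$, with the following property. The dynamics has a positive periodic orbit on which the household's utility is constant and strictly below its equilibrium value.*

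## 3. The convergence proof

For $u\ge0$ and $z>0$, let $D(u\|z)=z-u-u\log(z/u)$, with $D(0\|z)=z$. This function is nonnegative, jointly convex, and homogeneous of degree one. For $u>0$ it equals $u\varphi(z/u)$.

Fix an equilibrium. Define the divergences of the goods and of the money on a link by

$$\xi_e(t)=D(b_e^*\,\|\,p_e^*x_e(t)),\qquad \mu_e(t)=D(b_e^*\,\|\,b_e(t)).$$

Define $\hat\xi_e,\hat\mu_e$ in the same way from $\hat x_e,\hat b_e$. Let $\bar\alpha_e(\tau)=\sum_{\tau'\ge\tau}\alpha_e(\tau')$, and define $\bar\beta_e$ likewise. Our potential is the divergence in transit,

$$\Phi(t)=\sum_e\sum_{\tau\ge1}\big[\bar\alpha_e(\tau)\xi_e(t-\tau)+\bar\beta_e(\tau)\mu_e(t-\tau)\big].$$

For each buyer, put

$$W_a=\sum_{e\in\mathrm{In}(a)}p_e^*\hat x_e-p_a^*y_a,\qquad S_a=\sum_{e\in\mathrm{In}(a)}b_e^*\log\frac{p_a^*g_e}{p_e^*}.$$

The waste $W_a$ is nonnegative because $p_a^*\le c_a(p^*)$. If $r_a^*=0$, then $S_a=0$. Otherwise $p_a^*=c_a(p^*)$, and Lemma 1.1 gives $S_a\ge0$ for elastic $F_a$. By convexity, the effect of dispersion is also nonnegative:

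$$J(t)=\sum_e\Big[\sum_\tau\alpha_e(\tau)\xi_e(t-\tau)-\hat\xi_e(t)\Big]+\sum_e\Big[\sum_\tau\beta_e(\tau)\mu_e(t-\tau)-\hat\mu_e(t)\Big]\ge0.$$

**Lemma 5.** *Let $G_v=D(r_v^*\|p_v^*y_v)-D(r_v^*\|r_v)$. Then*

$$\Phi(t)-\Phi(t+1)=\sum_{i\in\mathcal H}G_i-\sum_{j\in\mathcal P}G_j+\sum_a(W_a+S_a)+J.\tag{3}$$

*Proof.* Since $\bar\alpha_e(1)=1$ and $\bar\alpha_e(\tau)-\bar\alpha_e(\tau+1)=\alpha_e(\tau)$, and likewise for $\beta_e$,

$$\Phi(t)-\Phi(t+1)=J+\sum_e(\hat\mu_e-\xi_e)+\sum_e(\hat\xi_e-\mu_e).$$

Note that $G_v=p_v^*y_v-r_v+r_v^*\log(p_v/p_v^*)$. At a good $j$, (2) gives $\hat b_e/(p_e^*x_e)=p_j/p_j^*$, so

$$\sum_{e\in\mathrm{Out}(j)}(\hat\mu_e-\xi_e)=r_j-p_j^*y_j-r_j^*\log\frac{p_j}{p_j^*}=-G_j.\tag{4}$$

At a buyer $a$, (2) gives $b_e/(p_e^*\hat x_e)=(p_a/p_a^*)(p_a^*g_e/p_e^*)$, so

$$\sum_{e\in\mathrm{In}(a)}(\hat\xi_e-\mu_e)=\sum_{e\in\mathrm{In}(a)}p_e^*\hat x_e-r_a+r_a^*\log\frac{p_a}{p_a^*}+S_a=G_a+W_a+S_a.\tag{5}$$

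Sum (4) over the goods and (5) over the buyers. Each firm occurs in both sums, so its term $G_k$ cancels. $\square$

Primary supplies equal one, so the right side of (3) is

$$\Psi(t)=\sum_{i\in\mathcal H}r_i^*\varphi(y_i/y_i^*)+I+\sum_a(W_a+S_a)+J,$$

where

$$I=\sum_{j\in\mathcal P}D(p_j^*\|p_j)-\sum_{i\in\mathcal H}D(r_i^*\|r_i).$$

In the Fisher case, the second sum in $I$ vanishes. In the Arrow-Debreu case, convexity gives $D(r_i^*\|r_i)\le\sum_j\theta_{ij}D(p_j^*\|p_j)$. Hence $I\ge0$ in both cases. When all functions are elastic, every term of $\Psi$ is therefore nonnegative, $\Phi$ is nonincreasing, and

$$\sum_{t\ge0}\Psi(t)\le\Phi(0)<\infty.\tag{6}$$

*Proof (Theorem 2).* By (6), every term of $\Psi(t)$ tends to zero. This proves part 1.

For part 2, fix equilibrium prices $p^*$. In the Arrow-Debreu case, take those of an equilibrium that witnesses connectedness. Let $\mathcal X$ be the set of equilibrium flows at $p^*$. A flow belongs to $\mathcal X$ exactly when all goods clear, no buyer has any waste, and each household obtains $y_i^*$. The bundles without waste form a convex cone on which $F_a$ is linear, so $\mathcal X$ is convex. We may thus choose $x^*\in\mathcal X$ whose support $E^*$ contains the support of every member of $\mathcal X$.

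Since $\Phi$ is bounded, all shipments and bids are bounded, and those on $E^*$ are bounded away from zero. On compact subsets of $(0,\infty)$, $\varphi$ is strongly convex. As $J\to0$ and the lags are dispersed,

$$x_e(t+1)-x_e(t)\to0\quad\text{and}\quad b_e(t+1)-b_e(t)\to0\qquad(e\in E^*).\tag{7}$$

*1. Every limit point of the shipments is an equilibrium flow.*

From any sequence of times tending to infinity, extract a subsequence $t_n$ such that $x(t_n+t)$ converges to some $X(t)$ for every $t\in\mathbb Z$. By (7), $X_e(t)$ is constant in $t$ for $e\in E^*$. By continuity, at every step of the sequence $X$ all goods clear, there is no waste, and each household obtains $y_i^*$.

Let $\bar X$ be a limit point of the averages $\frac1N\sum_{t=1}^NX(t)$. The average output of buyer $a$ tends to $\sum_{\mathrm{In}(a)}p_e^*\bar X_e/p_a^*$. By concavity, $F_a(\bar X)$ is at least this number. Since $p_a^*\le c_a(p^*)$, it is also at most this number. Hence $\bar X\in\mathcal X$, and $\bar X$ vanishes outside $E^*$. It follows that $\zeta(t)=X(t)-\bar X$ is nonnegative.

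Both $X$ and $\bar X$ conserve value at firms. They draw the same value from the primary goods and deliver the same value to the households. Therefore $\sum_ep_e^*\zeta_e(t)=\sum_ep_e^*\hat\zeta_e(t)$, which says that $\sum_{e,\tau}\bar\alpha_e(\tau)p_e^*\zeta_e(t-\tau)$ is constant in $t$. Its average is zero, so $\zeta\equiv0$. Thus $X$ is constant and belongs to $\mathcal X$.

*2. The limiting prices are proportional to $p^*$.*

Call a vertex *active* if $y_v^*>0$. At an active vertex, $p_v(t)$ is bounded and bounded away from zero. Take a subsequence along which $x(t)\to x^1\in\mathcal X$ and $p_v(t)/p_v^*\to\omega_v$ for every active $v$.

Fix an active buyer $a$, and let $s_e^1=p_e^*x_e^1/(p_a^*F_a(x^1))$. For a link $e\in E^*$ from $j$ to $a$, put $\nu_e=\omega_j/\omega_a$. By (2) and (7), $p_a^*g_e/p_e^*\to\nu_e$, and hence $s_e\to s_e^1\nu_e$. Summing over these links gives $\sum s_e^1\nu_e\le1$. Lemma 1.1, applied to $x^1$, gives $\sum s_e^1\log\nu_e\ge0$. So $\sum s_e^1\varphi(\nu_e)\le0$, and every $\nu_e$ equals one.

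Thus $\omega$ is constant on each component of $E^*$. By (A2), each component contains a primary good. In the Fisher case, part 1 now gives $\omega\equiv1$. In the Arrow-Debreu case, $I\to0$ and strict convexity give $\omega_j=\lim r_i/r_i^*=\omega_i$ whenever $\theta_{ij}>0$. By connectedness, all $\omega_v$ have a common value $\omega$.

*3. There is only one limit point.*

Let $(x^1,\omega^1)$ and $(x^2,\omega^2)$ be limit points, and put $b_e^k=p_e^*x_e^k$. Along the $k$-th subsequence, the last $L$ shipments tend to $x^k$, and the last $L$ bids on $E^*$ tend to $\omega^kb^k$. Let $\Phi^k$ be the potential defined by the equilibrium $(x^k,p^*)$. Both potentials converge, so each has the same limit along the two subsequences. The sums below run over $E^*$.

In the Fisher case, the terms linear in the current flows cancel in $\Phi^1-\Phi^2$. Equating its two limits gives

$$\sum_e(d_e+d_e')(b_e^1-b_e^2)\log(b_e^1/b_e^2)=0,$$

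so $x^1=x^2$.

In the Arrow-Debreu case, $\sum_eb_e(t)=\sum_e\hat b_e(t)$ when summed over all links. So the total money in transit is constant. Put $M^k=\sum_ed_e'b_e^k$, and number the limit points so that $\omega^2M^2\le\omega^1M^1$. Equating the two limits of $\Phi^1$ and using the log-sum inequality gives

$$\sum_ed_eD(b_e^1\|b_e^2)=M^1\log\frac{\omega^2}{\omega^1}-\sum_ed_e'b_e^1\log\frac{b_e^1}{b_e^2}\le M^1\log\frac{\omega^2M^2}{\omega^1M^1}\le0.$$

Hence $x^1=x^2$, and the equality then gives $\omega^1=\omega^2$. Since $(x^1,\omega^1p^*)$ is an equilibrium, the proof is complete. $\square$

Lemma 5 does not use that supplies and budgets are constant. It therefore also shows that the network does not amplify shocks, whatever its depth and its lags.

**Corollary 6.** *Consider a Fisher economy with elastic functions, and fix an equilibrium. Let the primary supplies $y_j(t)>0$ and the budgets $r_i(t)>0$ deviate arbitrarily from their nominal values. Then over any horizon,*

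$$\sum_t\Big[\sum_{i\in\mathcal H}r_i^*\varphi\Big(\frac{y_i}{y_i^*}\Big)+\sum_{j\in\mathcal P}r_j^*\varphi\Big(\frac{r_j}{r_j^*}\Big)\Big]\le\Phi(0)+\sum_t\Big[\sum_{i\in\mathcal H}r_i^*\varphi\Big(\frac{r_i}{r_i^*}\Big)+\sum_{j\in\mathcal P}r_j^*\varphi(y_j)\Big].$$

## 4. The rate of convergence

We need a simple fact about flows in acyclic graphs.

**Lemma 7.** *Consider an acyclic graph whose longest path has $h$ links. Let $f_e\ge0$ and $\sigma_v\ge0$ satisfy $\sum_{\mathrm{Out}(v)}f_e\le\sum_{\mathrm{In}(v)}f_e+\sigma_v$ at every vertex. Then $\sum_ef_e\le h\sum_v\sigma_v$.*

*Proof.* For $1\le l\le h$, let $U_l$ be the set of vertices at which no path of $l$ links ends. No link enters $U_l$ from outside, so the links leaving it carry at most $\sum_v\sigma_v$. Every link leaves some $U_l$. $\square$

*Proof (Theorem 3).* (1) If $z\ge u/R$, then $D(u\|z)\le z+u\log R$. Hence $\Phi(0)\le\Phi_0$, and the two bounds involving $\varphi$ follow from (6).

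Let $V(t)=\sum_{e,\tau}\bar\alpha_e(\tau)p_e^*x_e(t-\tau)$ be the value of the goods in transit. Since $\sum_{\mathcal P}p_j^*=\sum_{\mathcal H}r_i^*$,

$$V(t+1)-V(t)=\sum_{i\in\mathcal H}r_i^*(1-y_i/y_i^*)-\sum_aW_a.$$

Using $-\log z=\varphi(z)+1-z$, we get $\sum_ir_i^*\log(y_i^*/y_i)\le\Psi(t)+V(t+1)-V(t)$. The inequality $z\le2D(u\|z)+2u$ gives $V(T)\le2\Phi(T)+2\Lambda$. The total loss is thus at most $\Phi(0)-\Phi(T)+V(T)\le2\Phi_0+2\Lambda$.

(2) With exponents below one, cost-minimizing bundles are strictly positive. So $x^*>0$ by (A1). Let $s_e^*=b_e^*/r_a^*$ for $e\in\mathrm{In}(a)$, and put

$$K_a=r_a^*\sum_{e\in\mathrm{In}(a)}s_e^*\log(s_e^*/s_e),\qquad K=\sum_aK_a.$$

If $\rho_a=0$, then $K_a=0$. Otherwise $p_a^*g_e/p_e^*=(s_e^*/s_e)^{(1-\rho_a)/\rho_a}$, so $K_a=\frac{\rho_a}{1-\rho_a}S_a$. By (6),

$$\Phi(0)+\sum_{t\ge0}K(t)\le\frac{\Phi(0)}{1-\rho_M}.\tag{8}$$

We will show that $\sum_{t\ge0}\Phi(t)\le C\Phi(0)$, with a constant $C$ that remains valid from every later starting time. Since $\Phi$ is nonincreasing, it then halves every $\lceil2C\rceil$ steps.

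*Acyclic networks.* Let $N_j=\sum_{\mathrm{Out}(j)}\hat\mu_e-D(r_j^*\|r_j)$, which is nonnegative by convexity. From $b_e=r_as_e$, (4) and (5), we obtain in turn

$$\sum_{\mathrm{In}(a)}\mu_e=D(r_a^*\|r_a)+K_a,\qquad \sum_{\mathrm{Out}(j)}\xi_e=D(r_j^*\|p_j^*y_j)+N_j,\qquad D(r_a^*\|p_a^*y_a)\le\sum_{\mathrm{In}(a)}\hat\xi_e.\tag{9}$$

Write $[f]=\sum_{t=0}^Tf(t)$ for an arbitrary horizon $T$. Split $\Phi(0)=\sum_e(\Phi_e^x+\Phi_e^b)$ into its goods and money terms. Convexity gives $[\hat\xi_e]\le[\xi_e]+\Phi_e^x$ and $[\hat\mu_e]\le[\mu_e]+\Phi_e^b$.

For a household, $D(r_a^*\|r_a)=0$. For a firm, it is at most $\sum_{\mathrm{Out}(a)}\hat\mu_e$. So the first relation in (9) gives

$$\sum_{\mathrm{In}(a)}[\mu_e]\le\sum_{\mathrm{Out}(a)}([\mu_e]+\Phi_e^b)+[K_a].$$

Summing the same relation over all buyers gives $\sum_jN_j\le\sum_e(\hat\mu_e-\mu_e)+K$. Hence $\sum_j[N_j]\le\sum_e\Phi_e^b+[K]$. The other two relations in (9) give

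$$\sum_{\mathrm{Out}(j)}[\xi_e]\le\sum_{\mathrm{In}(j)}([\xi_e]+\Phi_e^x)+[N_j].$$

Apply Lemma 7 to $[\xi_e]$, and to $[\mu_e]$ in the reversed graph. By (8), each of $\sum_e[\xi_e]$ and $\sum_e[\mu_e]$ is at most $h\Phi(0)/(1-\rho_M)$. Therefore

$$[\Phi]\le L\Big(\Phi(0)+\sum_e[\xi_e+\mu_e]\Big)\le\frac{3Lh}{1-\rho_M}\Phi(0).$$

Once $\Phi(t+1)<\frac14\varepsilon^2\min_eb_e^*$, every shipment and bid at step $t$ is within a factor $1\pm\varepsilon$ of equilibrium. This gives the stated number of steps.

*General networks.* Let $Q_{kj}$ be the fraction of firm $k$'s equilibrium spending that goes to firm $j$. By (A2), every firm can be reached from a primary good. So the substochastic matrix $Q$ has spectral radius below one.

All shipments and bids stay in a compact subset of $(0,\infty)$, on which $\varphi(z)$, $(z-1)^2$ and $\log^2z$ are comparable. The constants below depend only on the economy, the lags, and an upper bound on $\Phi(0)$. Let $\|\cdot\|$ be the $\ell_2$ norm over $0\le t\le T$.

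We have $b_e-b_e^*=s_e^*(r_a-r_a^*)+r_a(s_e-s_e^*)$. By (8) and Pinsker's inequality, $\|s_e-s_e^*\|=O(\sqrt{\Phi(0)})$. Thus, for each firm $j$,

$$\|r_j-r_j^*\|\le\sum_kQ_{kj}\|r_k-r_k^*\|+O(\sqrt{\Phi(0)}).$$

It follows that the deviations of all revenues and bids have norm $O(\sqrt{\Phi(0)})$.

Next let $\eta_j=\log(y_j/y_j^*)$. By (2) and the definitions of $K_k$ and $S_k$,

$$\log\frac{x_e}{x_e^*}=\eta_j+\log\frac{\hat b_er_j^*}{b_e^*r_j}\quad(e\in\mathrm{Out}(j)),\qquad r_k^*\eta_k=\sum_{\mathrm{In}(k)}b_e^*\log\frac{\hat x_e}{x_e^*}+K_k+S_k.$$

Replacing each $\log\hat x_e(t)$ by $\sum_\tau\alpha_e(\tau)\log x_e(t-\tau)$ changes the last sum by at most $J$. The sequences $J,K_k,S_k$ have $\ell_1$ norm $O(\Phi(0))$, and so $\ell_2$ norm $O(\sqrt{\Phi(0)})$. Hence

$$\|\eta_k\|\le\sum_jQ_{kj}\|\eta_j\|+O(\sqrt{\Phi(0)}).$$

So the deviations of all outputs and shipments also have norm $O(\sqrt{\Phi(0)})$, uniformly in $T$. This proves $\sum_t\Phi(t)=O(\Phi(0))$. $\square$

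## 5. The necessity of elasticity

We construct an orbit on which a firm uses one input mix at most steps and another mix once per period. Linear intermediaries supply these inputs and hide the oscillation from the primary good and the household.

*Proof (Theorem 4).* To specify an orbit, it suffices to give positive periodic prices and flows that satisfy

$$\hat b_e=p_jx_e,\qquad b_e=p_ag_e\hat x_e\tag{10}$$

on each link from $j$ to $a$, and that *balance money* at every step. This means that each firm spends its revenue, the household spends its budget, and the revenue of the primary good equals its price. Indeed, Euler's identity then gives $r_a=p_ay_a$, so (10) is (2).

*1. The firm.* Let $F$ have $n$ inputs. Take $x,x'$ from Lemma 1.2, with gradients $g,g'$. For a prime $T$, put

$$\lambda_k=(g_k'/g_k)^{1/T},\qquad P_k=\lambda_kg_k\qquad(1\le k\le n).$$

For large $T$, Lemma 1.2 gives $P\cdot x/F(x)=\sum_ks_k(x)\lambda_k<1$. We also have $g\cdot x'>F(x')$. Otherwise $x'$ would minimize $g\cdot z-F(z)$, which would force $g'=g$. So $P\cdot x'>F(x')$ for large $T$. Fix a prime for which both inequalities hold. Rescale $x'$, which leaves $g'$ unchanged, so that

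$$F(x')-P\cdot x'+(T-1)\big(F(x)-P\cdot x\big)=0.\tag{11}$$

Besides the primary good, the household and the firm $F$, introduce linear firms $1,\dots,n$, called *wholesalers*, and one more linear firm, called the *hub*. Wholesaler $k$ has the parameters $P_k,\lambda_k$ above. Every other vertex has $P_v=1$. The hub has $\lambda_v=2$, and the remaining three vertices have $\lambda_v=1$. A linear buyer $a$ gives weight $P_j/P_a$ to each link from $j$.

Call step $t$ *special* if $T$ divides $t$, and *normal* otherwise. Set $p_v(t)=P_vq_v(t)$, where $q_v=\lambda_v^{T-1}$ at special steps and $q_v=\lambda_v^{-1}$ at normal steps. The price of wholesaler $k$ is then $g_k'$ at special steps and $g_k$ at normal steps.

Join each wholesaler to $F$, and $F$ to the household, by a link with both lags equal to $T$. Let $F$ receive $x'$ at special steps and $x$ at normal steps, and pay the current prices. Let it sell its whole output at price one. Then (10) holds on these links, and money balances at $F$.

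*2. Bundles of links.* Let $a$ be a linear buyer, let $j$ be a good, and put $\lambda=\lambda_a/\lambda_j$. Consider a link from $j$ to $a$ with shipping lag $T$ and payment lag $\ell\in\{1,\dots,T-1\}$. Define its shipments by the first equation of (10). For $T$-periodic bids, the second equation becomes

$$b(t)=\frac{q_a(t)}{q_j(t)}\,b(t-\ell).$$

Since $T$ is prime, this is solved by setting $b(m\ell\bmod T)=\lambda^{-m}$ for $0\le m<T$.

A *bundle* consists of $T-1$ such links, one for each $\ell$, with all bids multiplied by a common positive constant. For a normal step $t$, the index $m$ with $m\ell\equiv t$ runs through $1,\dots,T-1$ as $\ell$ does. So the total payment on a bundle takes one value at special steps and one value at normal steps. Write this as a pair (special, normal), and let

$$\psi(\lambda)=\frac1{T-1}\sum_{m=1}^{T-1}\lambda^{-m}.$$

The money leaving $a$ is a positive multiple of $(1,\psi(\lambda))$. The money reaching $j$ is the same multiple of

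$$\big(\lambda^{1-T},\lambda\psi(\lambda)\big)=\lambda^{1-T}\big(1,\psi(1/\lambda)\big).$$

Thus a bundle between $v$ and $w$, in either direction, contributes a multiple of $(1,\psi(\lambda_v/\lambda_w))$ to the net spending of $v$. The multiple is positive if $v$ buys and negative if $v$ sells, and we may choose its size.

*3. Balancing money.* Wholesaler $k$ receives $(g_k'x_k',\,g_kx_k)$ from $F$. Since $\psi$ is strictly decreasing, we can write this pair as

$$\kappa\,\big(1,\psi(\lambda_k)\big)+\kappa'\,\big(1,\psi(\lambda_k/2)\big).$$

Realize the first term by a bundle from the primary good if $\kappa>0$, or to the household if $\kappa<0$. Realize the second by a bundle from the hub if $\kappa'>0$, or to the hub if $\kappa'<0$. Money now balances at every wholesaler.

To balance the hub, define the *excess* of a link from $j$ as $\sum_t(b_e(t)-P_jx_e(t))$, summed over one period. On a bundle, $P_jx_e=\hat b_e/q_j=b_e/q_a$. So bundles that touch the primary good or the household have zero excess. By (11), the links into $F$ have zero total excess.

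At a linear firm $v$ with net revenue $u(t)$, the outgoing excess minus the incoming excess is $\sum_tu(t)(1-1/q_v(t))$. This is zero at every wholesaler. Summing over the wholesalers shows that it is zero at the hub too. The hub's net revenue $(u_0,u_1)$ therefore satisfies

$$u_0(1-2^{1-T})-(T-1)u_1=0,$$

that is, $u_1=\psi(2)u_0$. A bundle from the primary good if $u_0>0$, or to the household if $u_0<0$, now balances the hub. If the hub has no links, delete it.

Finally, take $T$ copies of all the firms and links, shifted in time by $0,\dots,T-1$, and let them share the primary good and the household. Those two vertices have constant prices, so (10) still holds. The household's spending and the primary good's revenue are now constant. They are equal, because money balances everywhere else. Scale all flows so that both equal one, and give the household budget one. We have obtained a positive periodic orbit on which the household's utility is $r_i/p_i=1$.

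*4. The equilibrium.* The network is acyclic, since each wholesaler trades with its hub in at most one direction. Every firm has a supplier and a customer, because money balances. So (A1) and (A2) hold.

Let $c^*=c(P_1,\dots,P_n)$ be the unit cost of $F$. Then $c^*\le P\cdot x/F(x)<1$. Price the output of each copy of $F$ at $c^*$, and every other good $j$ at $P_j$. Every firm's price then equals its unit cost, and it is optimal for the household to buy only from copies of $F$. Supply their cost-minimizing inputs along any paths from the primary good. Value is conserved along these paths, so exactly one unit of the primary good is used. This is an equilibrium with utility $1/c^*>1$. With one household, every equilibrium maximizes its utility over the feasible flows, so this is the equilibrium value. $\square$

## 6. Conclusion

Under (A1)–(A3), the elastic functions form the largest class of regular functions, containing the linear ones, for which proportional response reaches the equilibrium utilities in every network, for all lags and all positive initial values.

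Several questions remain. The orbit in Theorem 4 uses pure lags, and we have not shown that it attracts nearby orbits. Mild complementarity may therefore be harmless from most initial values. Our geometric rate is explicit only for acyclic networks. We have also not treated joint production, lags that change over time, or the non-homogeneous utilities of [8]. The main open problem is to find an equally simple rule, perhaps using inventories, that converges for complementary inputs without knowledge of the lags.

## References

[1] Anderson, R. J., Spong, M. W., 1989. Bilateral control of teleoperators with time delay. IEEE Transactions on Automatic Control 34 (5), 494–501.

[2] Arrow, K. J., Hurwicz, L., 1960. Decentralization and computation in resource allocation. In: Essays in Economics and Econometrics. University of North Carolina Press.

[3] Birnbaum, B., Devanur, N. R., Xiao, L., 2011. Distributed algorithms via gradient descent for Fisher markets. In: EC.

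[4] Bonart, J., Bouchaud, J.-P., Landier, A., Thesmar, D., 2014. Instabilities in large economies: aggregate volatility without idiosyncratic shocks. Journal of Statistical Mechanics, P10040.

[5] Brânzei, S., Devanur, N. R., Rabani, Y., 2021. Proportional dynamics in exchange economies. In: EC. arXiv:1907.05037.

[6] Brânzei, S., Mehta, R., Nisan, N., 2018. Universal growth in production economies. In: NeurIPS.

[7] Cheung, Y. K., Cole, R., Tao, Y., 2018. Dynamics of distributed updating in Fisher markets. In: EC. arXiv:1806.04746.

[8] Cheung, Y. K., Cole, R., Tao, Y., 2025. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852.

[9] Dessertaine, T., Moran, J., Benzaquen, M., Bouchaud, J.-P., 2022. Out-of-equilibrium dynamics and excess volatility in firm networks. Journal of Economic Dynamics and Control 138.

[10] Jain, K., Varadarajan, K., 2006. Equilibria for economies with production: constant-returns technologies and production planning constraints. In: SODA.

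[11] Johari, R., Tan, D. K. H., 2001. End-to-end congestion control for the Internet: delays and stability. IEEE/ACM Transactions on Networking 9 (6), 818–832.

[12] Kolumbus, Y., Levy, M., Nisan, N., 2023. Asynchronous proportional response dynamics in markets with adversarial scheduling. arXiv:2307.04108.

[13] Long, J. B., Plosser, C. I., 1983. Real business cycles. Journal of Political Economy 91 (1), 39–69.

[14] McCluskey, C. C., 2010. Complete global stability for an SIR epidemic model with delay: distributed or discrete. Nonlinear Analysis: Real World Applications 11 (1), 55–59.

[15] Shapley, L., Shubik, M., 1977. Trade using one commodity as a means of payment. Journal of Political Economy 85 (5), 937–968.

[16] Wu, F., Zhang, L., 2007. Proportional response dynamics leads to market equilibrium. In: STOC. pp. 354–363.

[17] Zhang, L., 2011. Proportional response dynamics in the Fisher market. Theoretical Computer Science 412 (24), 2691–2698.

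[18] Unifying Fisher market equilibria and Lindahl equilibria through joint production. Preprint, arXiv:2612.50391.
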